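# An all-or-nothing law for local minimizers of orthogonally weighted $\ell_{2,1}$ regularization: Gaussian measurements and large rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the local minimizers of the orthogonally weighted $\ell_{2,1}$ functional of Petrosyan, Pieper and Tran. The $M\times N$ measurement matrix is Gaussian, and the signal has $s$ nonzero Gaussian rows of comparable amplitudes. The numbers $s,M,N$ are proportional, and the rank $r$ lies between a large constant and a small fraction of $N$. Above an explicit threshold for $M$, with high probability, every local minimizer that fits the data is of one of two kinds. Either its column space nearly coincides with the true one, or it is nearly orthogonal to the true one, lies almost in the kernel of the measurement matrix, and has value close to $\sqrt{rM}$. For equal amplitudes the threshold is $M=s$. Without noise, a minimizer of the first kind yields the signal exactly after one convex step.

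## 1. Introduction

In joint sparse recovery one observes $Y=AX$, where $A\in\mathbb R^{M\times N}$ is known and $X\in\mathbb R^{N\times r}$ has rank $r$ and $s$ nonzero rows. Following [17], Petrosyan, Pieper and Tran [16] study the problem
$$\min_Z\ \mathit{ow}\ell_{2,1}(Z)\quad\text{subject to } AZ=Y,\qquad \mathit{ow}\ell_{2,1}(Z)=\|Z(Z^TZ)^{\dagger/2}\|_{2,1},\tag{1.1}$$
and its variants in which the residual $AZ-Y$ is penalized or constrained. They prove that $X$ is the global minimizer when $r=s$, under a spark condition. They also give a descent method and show that, if its iterates stay bounded, its full-rank accumulation points are stationary.

Their experiments succeed at ranks far below $s$, and neither result explains this. A theorem about global minimizers would not explain it either, because the functional is nonconvex and the method is local. One needs to know where the *local* minimizers are.

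We answer this question for Gaussian $A$ and $X$, with $s,M,N$ proportional and $1\ll r\ll N$. If the rows of $X$ have amplitudes $a_i$, comparable on the support, put
$$g=s-\frac{(\sum_i a_i)^2}{\sum_i a_i^2},\qquad M_*=s+\frac{g\,(N-s)}{g+N-s}.\tag{1.2}$$
We show that for $M\ge M_*+\varepsilon N$ a local minimizer captures either almost all of the column space of $X$ or almost none of it. In the second case its value is asymptotically $\sqrt{rM}$ and its norm is very large relative to the data. Both features can be checked without knowing $X$.

Equal amplitudes give $M_*=s$, the number of measurements needed even when the support is known. In all cases $M_*<2s-s^2/N$, which is the large-rank transition of convex $\ell_{2,1}$ minimization described in [4, 5].

### 1.1. Notational conventions

The orthogonal projector onto $\ker A$ is $P$, and $P^\perp=I-P$. The projector onto the column space of $Z$ is $P_Z$. We write $V\subset\mathcal E$ if the columns of $V$ lie in the subspace $\mathcal E$. Vectors indexed by rows are identified with diagonal matrices, and $\operatorname{tr}_N=N^{-1}\operatorname{tr}$.

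Norms without a subscript are normalized. For $N\times r$ matrices, their rows, and $r\times r$ matrices, respectively,
$$\langle V,V'\rangle=\frac{\operatorname{tr}V^TV'}{Nr},\quad \|V\|^2=\langle V,V\rangle;\qquad v\cdot v'=\frac{v^Tv'}{r},\quad |v|^2=v\cdot v;\qquad \|C\|^2=\frac{\operatorname{tr}C^TC}{r}.$$
For sequences, $V\approx V'$ means $\|V-V'\|\to0$. A sequence of $N\times r$ matrices is *tame* if $\|V\|_{\rm op}=O(\sqrt N)$. A sequence of square matrices is *bounded* if its operator norms are bounded.

### 1.2. Organization

Section 2 discusses related work and Section 3 states the results. Section 4 derives optimality conditions, and Section 5 passes to the limit. Section 6 classifies the local minimizers, and Section 7 treats exact recovery. The probabilistic estimates and one scalar inequality are proved in the appendices.

## 2. Literature review

**Scale-invariant regularization.** For $r=1$ the functional is the ratio $\ell_1/\ell_2$. Conditions under which the true signal is a local or global minimizer appear in [18, 22]. The closest work for $r>1$ is [16, 17], and the first-order condition in Section 4 is a normalized form of the one in [16, Section 5]. Eigenvector formulations of $\ell_{2,1}$ problems over orthonormal frames are studied in [12]. We know of no earlier classification of the local minimizers of (1.1).

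**Joint sparse recovery.** MUSIC [6] solves the full-rank case, and the role of the rank was clarified in [3]. Greedy and subspace methods for $r<s$ are analyzed in [1, 10, 11]. Message passing with James–Stein shrinkage approaches $M=s$ at large rank [4, 5]. Efficient recovery in our regime is therefore not new. Our subject is the geometry of a fixed regularizer, which does not depend on the solver.

**Nonconvex landscapes.** Spurious local minimizers have been excluded in dictionary learning [19], matrix completion [7] and the factored matrix LASSO [14], typically with sample sizes exceeding the information-theoretic minimum by constant or larger factors. For equal amplitudes our classification holds down to that minimum, to leading order.

**Tools.** We use Gordon's escape theorem [8], asymptotic freeness [2, 21] and concentration on the orthogonal group [15]. The series in Lemma 5.2 is a linear instance of the trace-free iterations of [13]. A matrix version of Gordon's inequality is studied in [23]. We need estimates that are uniform over row weights depending on $A$, and we derive them directly.

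## 3. The landscape

Given $\varepsilon\in(0,1/2)$ and $\eta>0$, we make the following assumptions.

- The matrices $A\in\mathbb R^{M\times N}$ and $G\in\mathbb R^{N\times r}$ are independent and have independent standard Gaussian entries.
- $X=\operatorname{diag}(a)\,G\,\Theta$, where $\Theta$ is any invertible $r\times r$ matrix. The vector $a$ is deterministic, with $a_i\in[\varepsilon,1]$ on a set $S$ of size $s$ and $a_i=0$ elsewhere.
- $s\ge\varepsilon N$, $\ M\le(1-\varepsilon)N$, and $1/\eta\le r\le\eta N$.

**Definition 3.1.** A matrix $Z\in\mathbb R^{N\times r}$ is an *$\eta$-accurate local minimizer* if it minimizes $\mathit{ow}\ell_{2,1}$ locally on $\{Z':AZ'=AZ\}$ and
$$\|A(Z-X)v\|_2\le\eta\|AXv\|_2\quad\text{for all }v\in\mathbb R^r.\tag{3.1}$$

This includes every local minimizer of (1.1). It also includes every local minimizer of the penalized or constrained noisy problems of [16] that satisfies (3.1), whatever the noise.

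**Theorem 3.2.** *For every $\varepsilon$ there is $\eta>0$ with the following property. If $M\ge M_*+\varepsilon N$, then with probability at least $1-e^{-\eta N}$ every $\eta$-accurate local minimizer $Z$ satisfies one of:*

**(I)** $\ \operatorname{tr}(P_ZP_X)\ge(1-\varepsilon)r\ $ *and* $\ |\mathit{ow}\ell_{2,1}(Z)-\mathit{ow}\ell_{2,1}(X)|\le\varepsilon\,\mathit{ow}\ell_{2,1}(X)$;

**(II)** $\ \operatorname{tr}(P_ZP_X)\le\varepsilon r$, $\ \operatorname{tr}(P_ZP^\perp)\le\varepsilon r\ $ *and* $\ |\mathit{ow}\ell_{2,1}(Z)-\sqrt{rM}|\le\varepsilon\sqrt{rM}$.

Recall that $\mathit{ow}\ell_{2,1}(X)\le\sqrt{rs}$. Each condition in the next statement is incompatible with (II).

**Corollary 3.3.** *On the event of Theorem 3.2, an $\eta$-accurate local minimizer satisfies (I) if any one of the following holds:*

1. $\mathit{ow}\ell_{2,1}(Z)<(1-\varepsilon)\sqrt{rM}$;
2. *for some $R<\varepsilon^{-1/2}$ and all $v$, $\ \|A\|_{\rm op}\|Zv\|_2\le R\|AZv\|_2$;*
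3. $\operatorname{tr}(P_ZP_X)>\varepsilon r$.

The second condition is a quantitative, scale-free form of the boundedness assumed in [16, Section 6].

**Theorem 3.4.** *In Theorem 3.2, $\eta$ and the event can be chosen so that the following also holds. Let $Z$ be a local minimizer of (1.1), with $Y=AX$, that satisfies (I).*

1. *If $(P_Z)_{ii}\ge\varepsilon r/N$ for all $i\in S$, then $Z=X$.*
2. *In any case, let $\hat S$ index the $s$ largest diagonal entries of $P_Z$. Then $X$ is the unique minimizer of $\sum_{i\notin\hat S}\|z'_i\|_2$ subject to $AZ'=Y$.*

The convex step is the matrix form of modified compressed sensing [20]. Below $M_*$, the infimum of (1.1) drops under the value at the signal.

**Proposition 3.5.** *For every $\varepsilon$ there is $\eta>0$ such that, if $s+\varepsilon N\le M\le M_*-\varepsilon N$, then with probability at least $1-e^{-\eta N}$ some $Z$ with $AZ=AX$ has $\mathit{ow}\ell_{2,1}(Z)\le(1-\eta)\,\mathit{ow}\ell_{2,1}(X)$.*

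**Remark 3.6.** The proofs use local minimality only through (4.1) and (4.2) below, so they apply to all second-order stationary points. They give no explicit value of $\eta$. We do not claim that minimizers of type (II) exist, that all those of type (I) equal $X$, or that a particular algorithm reaches one.

## 4. Optimality conditions

Suppose that $AZ$ has rank $r$. Write $U=ZC$ with $U^TU=NI$, and set
$$w_i=|u_i|,\qquad T=\{i:w_i>0\},\qquad \mathcal E=\ker A+\operatorname{range}Z.$$
Let $\mathcal E_T$ consist of the vectors in $\mathcal E$ supported on $T$. Let $D$ be diagonal, with entries $1/w_i$ on $T$ and zero elsewhere. Then
$$\operatorname{tr}_Nw^2=1,\qquad \mathit{ow}\ell_{2,1}(Z)=\sqrt{rN}\,\operatorname{tr}_Nw .$$

**Lemma 4.1.** *Let $Z$ be a local minimizer on $\{Z':AZ'=AZ\}$. There is a matrix $\Xi$ with $|\xi_i|\le1$ and $U=w\Xi$ such that, for $\Lambda=U^T\Xi/N=U^TDU/N$,*
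$$Q:=\Xi-U\Lambda\subset\mathcal E^\perp .\tag{4.1}$$
*For every $V\subset\mathcal E_T$ with $U^TV=0$,*
$$\langle V\Lambda,V\rangle\le\frac1N\sum_{i\in T}\frac{|v_i|^2-(v_i\cdot\xi_i)^2}{w_i}.\tag{4.2}$$
*Moreover, the eigenvalues of $\Lambda$ are the $r$ smallest eigenvalues of the quadratic form $D$ on $\mathcal E_T$.*

*Proof.* Let $V\subset\mathcal E$ with $U^TV=0$. Then $AV=AUC'$ for some $C'$, so $(U+tV)(I+tC')^{-1}C^{-1}$ is feasible and tends to $Z$ as $t\to0$. Its column space has the normalized basis
$$U+tV-\frac{t^2}{2N}UV^TV+O(t^3).$$
Hence the directional derivative of the convex function $U\mapsto N^{-1}\sum_i|u_i|$ is nonnegative on the space of such $V$. Some subgradient $\Xi$ is therefore orthogonal to this space, which gives (4.1). If $V$ is supported on $T$, the objective is smooth along the curve, and its second derivative gives (4.2).

By (4.1), the range of $U$ is invariant under the compression of $D$ to $\mathcal E_T$. Taking $V=ve^T$ in (4.2), with $e$ a top eigenvector of $\Lambda$, shows that $v^TDv\ge\|\Lambda\|_{\rm op}\|v\|_2^2$ on its orthogonal complement in $\mathcal E_T$. ∎

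Note that $\|Q\|\le1$, $\|\Lambda\|\le1$ and $r^{-1}\operatorname{tr}\Lambda=\operatorname{tr}_Nw$. The operator norm of $\Lambda$ may be large.

## 5. The limiting problem

The statements of Section 3 reduce to $\Theta=I$ on replacing $(X,Z)$ by $(X\Theta^{-1},Z\Theta^{-1})$. The exception is the convex step of Theorem 3.4, whose analysis will not involve $\Theta$.

We argue by contradiction. If a statement fails, it fails with probability above $e^{-\eta N}$ along a sequence of instances with $\eta\to0$. Then $r\to\infty$ and $r/N\to0$. Passing to subsequences, here and below, we assume
$$M/N\to\delta,\qquad s/N\to\rho,\qquad g/N\to\bar g,\qquad 0<\rho<\delta<1 .$$
With $b=1-\rho$, the ratio $M_*/N$ tends to
$$\delta_*=\rho+\frac{b\bar g}{b+\bar g}=1-\frac{b^2}{b+\bar g}.$$
Put $J=(P-\delta I)^{-1}=P/(1-\delta)-P^\perp/\delta$. Then $\operatorname{tr}_NJ\to0$, and $J^2-I/(\delta(1-\delta))$ is a multiple of $J$.

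### 5.1. Uniform estimates

All matrices and index sets in the next proposition may depend on $A$ and $X$. Its proof is in Appendix A.

**Proposition 5.1.** *There are $c_0>0$ and events of probability at least $1-e^{-c_0N}$, for large $N$, along which the following hold.*

**(P0)** *The singular values of $A$ and $X$ are of order $\sqrt N$, and those of $AX$ are of order $N$.*

**(P1)** *Let a product of fixed length alternate between $J$ and bounded diagonal matrices with $\operatorname{tr}_N\to0$. Then its normalized trace tends to zero. If $W$ is a fixed polynomial in $J$ and bounded diagonal matrices, then $X^TWX/N\approx\operatorname{tr}_N(a^2W)\,I$.*

**(P2)** *Let $H\subset\ker A$ be tame. Let $p>0$ and $F$ be diagonal, with $p,p^{-1},F$ bounded and $\limsup\operatorname{tr}_Np\le\delta$. For bounded $C'$,*
$$\|H\|^2\le\|p^{-1/2}(H-FXC')\|^2+o(1).$$

**(P3)** *If $\liminf|\mathcal I|/N>\delta$, the $M$ singular values of the column submatrix $A_{\mathcal I}$ are of order $\sqrt N$. Moreover, every $H\subset\ker A$ satisfies*
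$$\ell(H):=N^{-1}\sum_{i\notin S}|h_i|\ge c_0\|H\| .$$

**(P4)** *Let $\mathcal I\supset S$ have $M$ elements. Let $H,H'\subset\ker A$ be tame, with $H\approx1_{\mathcal I}H$ and $H'\approx1_{\mathcal I}H'$. Let $F$ be diagonal, zero off $S$, and bounded above and below by positive constants on $S$. Suppose that $Q'\subset(\ker A)^\perp$, $\|Q'\|=O(1)$, and*
$$1_{\mathcal I}Q'\approx FH+H'+XC_1+FXC_2$$
*with bounded $C_1,C_2$. Then $H\approx0$.*

For each instance, fix a realization in this event on which the statement in question fails, together with an offending $Z$. From now on these data are deterministic.

Put $X_*=X+A^\dagger A(Z-X)$. By (3.1) and (P0), $\|X_*-X\|_{\rm op}=o(\sqrt N)$. Since $AU=AX_*C$, the matrix $C$ is bounded. Thus
$$H:=U-X_*C\subset\ker A\ \text{ is tame},\qquad U\approx XC+H .$$
We may assume that $\|C\|\to c$, that the empirical law of $(w_i,a_i)$ converges to the law of a pair $(w,a)$, and that the spectral distribution of $\Lambda$ converges to a measure $\nu$. The symbols $\mathbb E$ and $\mathbb P$ now refer to $(w,a)$. The second-moment bounds give
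$$\mathbb Ew^2\le1,\qquad \bar\lambda:=\mathbb Ew=\lim\operatorname{tr}_Nw=\int\lambda\,d\nu(\lambda).$$
Let $\mathcal C$ be the space of continuous functions on $[0,\infty]\times(\{0\}\cup[\varepsilon,1])$. We identify $f\in\mathcal C$ with the diagonal matrix with entries $f(w_i,a_i)$.

### 5.2. Construction of feasible directions

Call a tame sequence $B$ *generic* if $B^TWB/N\approx0$ whenever $W$ is a polynomial in $J$ and elements of $\mathcal C$ with $N^{-1}\sum_i|W_{ii}|\to0$. By (P1), $X$ is generic. Call $p\in\mathcal C$ *admissible* if $\mathbb Ep=\delta$ and $\mathbb Ep^2<\delta$.

**Lemma 5.2.** *Let $p$ be admissible, $h\in\mathcal C$, and $B$ generic. There is a tame $\Gamma$ such that, for all $f\in\mathcal C$,*
$$(P-p)\Gamma\approx hB,\qquad \frac{B^Tf\Gamma}{N}\approx0,\qquad \frac{\Gamma^Tf\Gamma}N\approx\frac{\mathbb Ef}{\delta-\mathbb Ep^2}\,\frac{B^Th^2B}N.\tag{5.1}$$
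*The quantity $\limsup\|\Gamma-WB\|$ can be made arbitrarily small by a choice of polynomial $W$. If $B=X$, the rows of $\Gamma$ satisfy $N^{-1}\sum_i(|\gamma_i|-\tau)^2\to0$, where $\tau^2=\mathbb E[h^2a^2]/(\delta-\mathbb Ep^2)$.*

*Proof.* Put $p^\circ=p-\delta$, $W_k=(Jp^\circ)^kJ$ and $\theta^2=\mathbb E(p^\circ)^2/(\delta(1-\delta))<1$. Then
$$(P-p)\sum_{k=0}^nW_k=I-p^\circ W_n .$$
For bounded diagonal $F,F'$, property (P1) gives $\operatorname{tr}_N(F'W_k)\to0$ and
$$\operatorname{tr}_N(F'W_lFW_k)=1_{k=l}\,\frac{\theta^{2k}}{\delta(1-\delta)}\operatorname{tr}_NF\,\operatorname{tr}_NF'+o(1).\tag{5.2}$$
Indeed, the centered part of $F$ produces only alternating products. Its scalar part leaves $J^2$ in the middle, and again only the scalar part of $J^2$ contributes. If $k,l\ge1$, this lowers both indices by one and replaces $F$ by $(p^\circ)^2$. If exactly one index is zero, the first limit applies.

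Since $F'$ is arbitrary, the diagonals of $W_k$ and $W_lFW_k$ converge in mean to the corresponding constants. Put $\Gamma_n=\sum_{k\le n}W_khB$, and note that
$$\sum_{k\ge0}\frac{\theta^{2k}}{\delta(1-\delta)}=\frac1{\delta-\mathbb Ep^2}.$$
Genericity now gives (5.1) for $\Gamma_n$, with limiting errors $O(\theta^n)$. It also gives $\limsup\|\Gamma_m-\Gamma_n\|=O(\theta^n)$ for $m>n$.

Let $n\to\infty$ slowly with $N$. Then (5.1) holds for a countable dense set of functions $f$ containing $1$. By the case $f=1$, the singular values exceeding a sufficiently large multiple of $\sqrt N$ are $o(r)$ in number, and their squares sum to $o(Nr)$. Deleting them gives a tame $\Gamma$ with the same properties, and (5.1) extends to all $f$.

For $B=X$, (P1) and (5.2) give $\langle\Gamma,F\Gamma\rangle=\tau^2\operatorname{tr}_NF+o(1)$ for every bounded diagonal $F$. Take $F_i=\operatorname{sign}(|\gamma_i|-\tau)$. ∎

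### 5.3. Constraints on the row norms

**Lemma 5.3.**

1. *For spectral projectors $\Pi$ of $\Lambda$, $\ \|H\Pi\|^2\le(\bar\lambda/\delta)\,r^{-1}\operatorname{tr}(\Lambda\Pi)+o(1)$.*
2. *For every measurable $p(w,a)\ge0$ with $\mathbb Ep\le\delta$, with the convention $0/0=0$,*
$$1+c^2\,\mathbb Ea^2\le\mathbb E[w^2/p]+c^2\,\mathbb E[pa^2].\tag{5.3}$$
3. *If $c=0$ and $\bar\lambda^2=\delta$, then $X^TU/N\approx0$.*

*Proof.* (1) Take $p=\lambda\min(w,L)+t$, where $\lambda\bar\lambda<\delta$ and $t>0$ is small. On $T$ we have $1/p\le(1/w+1/L)/\lambda$. Apply (P2) to $H\Pi$ with $F=-I$ and $C'=C\Pi$. Then let $L\to\infty$ and $\lambda\uparrow\delta/\bar\lambda$.

(2) For strictly positive $p\in\mathcal C$, property (P2) with $F=p-1$ gives
$$\|U-XC\|^2\le\|p^{-1/2}(U-pXC)\|^2+o(1).$$
The cross terms cancel. By (P1) we obtain (5.3) with an additional term at most $\max_a1/p(\infty,a)$. Raising $p$ near $w=\infty$ makes this term arbitrarily small at an arbitrarily small cost in $\mathbb Ep$. The general case follows by truncating $p$ above and below, approximating it by continuous functions, and rescaling.

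(3) Here $H\approx U$. Use $p$ from (1), with $F=p$ and $C'=X^TU/N$. Since $a\le1$, (P2) gives
$$1\le(\bar\lambda+1/L)/\lambda-2\|C'\|^2+\delta\|C'\|^2+o(1).$$
Let $L\to\infty$ and $\lambda\uparrow\bar\lambda$. ∎

## 6. Classification of the local minimizers

Throughout this section $\delta>\delta_*$. We prove that
$$H\approx0,\qquad\text{or}\qquad c=0\ \text{ and }\ \bar\lambda^2=\delta.\tag{6.1}$$
This proves Theorem 3.2. In the first case $U\approx XC$, so $U$ is within $o(1)$ of a normalized basis of the range of $X$, and (I) holds for large $N$. In the second case $P^\perp U\approx0$, and Lemma 5.3(3) gives (II).

### 6.1. At most $M$ significant rows

**Proposition 6.1.** *If $\mathbb P(w>0)\le\delta$, then (6.1) holds.*

*Proof.* Take $p=1_{w>0}$ in (5.3). Equality must hold. Thus $\mathbb Ew^2=1$ and, if $c>0$, then $w>0$ almost surely on $\{a>0\}$.

Perturb $p$ to $(1+t\phi)1_{w>0}$, with $\phi$ bounded, $\mathbb E[\phi1_{w>0}]\le0$ and $t\downarrow0$. This gives $\mathbb E[(c^2a^2-w^2)\phi1_{w>0}]\ge0$. Hence, for a constant $\tau\ge0$,
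$$w^2=\tau^2+c^2a^2\quad\text{on }\{w>0\}.$$
If $\mathbb P(w>0)<\delta$, every bounded $\phi$ is allowed, and $\tau=0$.

If $\tau=0$, then $w$ vanishes where $a$ does. So $\ell(H)\to0$, and $H\approx0$ by (P3). If $\tau>0$ and $c=0$, then $w=\delta^{-1/2}$ with probability $\delta$, and $\bar\lambda^2=\delta$.

It remains to exclude the case $\tau,c>0$. Choose $\mathcal I\supset S$ of size $M$, differing from $\{i:w_i>\tau/2\}$ in $o(N)$ indices. Since $\mathbb Ew^2=1$, the empirical laws of $w_i^2$ are uniformly integrable. Therefore $U\approx1_{\mathcal I}U$, $H\approx1_{\mathcal I}H$, and
$$1_{\mathcal I}\Xi\approx(\tau^{-1}-F)U,\qquad F=\tau^{-1}-(\tau^2+c^2a^2)^{-1/2}.$$
Let $\Pi$ be the spectral projector of $\Lambda$ for $[0,L]$. By (4.1),
$$-1_{\mathcal I}Q\Pi\approx F(H+XC)\Pi+(H+XC)(\Lambda-\tau^{-1})\Pi .$$
Property (P4) gives $H\Pi\approx0$. Since $H$ is tame and $I-\Pi$ has rank at most $r/L^2$, letting $L\to\infty$ gives $H\approx0$. This is impossible, because $(a,w)=(0,\tau)$ with probability $\delta-\rho>0$. ∎

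### 6.2. More than $M$ significant rows

Assume now that $\mathbb P(w>0)>\delta$, and put $\lambda_c=\delta/\bar\lambda$. Choose $t_0>0$ so that $T_0=\{i:w_i>t_0\}$ has limiting density above $\delta$.

If $V$ is tame and $P^\perp V\approx0$, then by (P3) the matrix $A_{T_0}^\dagger AV$, extended by zero, is tame and $\approx0$. Subtracting it from $V$ produces columns exactly in $\ker A$. We call this a *correction*. It is supported where $D\le1/t_0$.

**A family of competitors.** Fix $0\le\lambda<\lambda_c$. For $0<\kappa<1/\lambda$, put
$$\beta=1-\kappa\lambda,\qquad m=\frac1{\kappa+\beta w},\qquad p=wm .$$
Then $m,p\in\mathcal C$ and $1-p=\kappa(1-\lambda w)m$. The function $\kappa\mapsto\mathbb Ep$ is convex, with endpoint limits $\mathbb P(w>0)>\delta$ and $\lambda\bar\lambda<\delta$. It therefore equals $\delta$ at a unique $\kappa=\kappa(\lambda)$, where its derivative $-\mathbb E[p(1-p)]/\kappa$ is negative. The corresponding $p=p_\lambda$ is admissible.

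Take $\Gamma$ from Lemma 5.2 with $B=X$ and $h=p-1$. Define
$$\Xi'=m(X+\Gamma),\qquad Z'=w\Xi'=p(X+\Gamma),$$
$$\tau^2=\frac{\mathbb E[a^2(1-p)^2]}{\delta-\mathbb Ep^2},\qquad \sigma^2=a^2+\tau^2,\qquad \zeta^2=\mathbb E[p^2\sigma^2],\qquad \psi(\lambda)=\frac{\mathbb E[a^2(1-p)]}\kappa .$$
By (5.1),
$$Z'\approx X+P\Gamma,\quad \Xi'-\lambda Z'\approx\frac{P^\perp\Gamma}{\kappa},\quad \frac{Z'^TZ'}N\approx\zeta^2I,\quad \frac{X^T(\Xi'-\lambda Z')}N\approx\psi(\lambda)I.\tag{6.2}$$
In particular, $\langle Z',DZ'\rangle=\langle Z',\Xi'\rangle\to\lambda\zeta^2+\psi(\lambda)$.

Correcting $Z'-X_*$ moves $Z'$ into $\mathcal E_T$ without changing these limits. By the last assertion of Lemma 4.1 and the trace rearrangement inequality, the $D$-energy of the corrected matrix is at least $r^{-1}\sum_k\lambda_k^\uparrow(\Lambda)\,t_k^\downarrow$, where the $t_k$ are the eigenvalues of its Gram matrix divided by $N$. Since $\|\Lambda\|\le1$, this sum tends to $\bar\lambda\zeta^2$. Hence
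$$\psi(\lambda)\ge(\bar\lambda-\lambda)\zeta^2\qquad(0\le\lambda<\lambda_c).\tag{6.3}$$

**Proposition 6.2.** *The measure $\nu$ is supported in $[\lambda_c,\infty)$.*

*Proof.* Suppose that $\lambda:=\min\operatorname{supp}\nu<\lambda_c$, and use the competitor for this $\lambda$.

*Step 1: $\Lambda$ is asymptotically scalar.* Let $\Pi$ be its spectral projector for $(\lambda-t,\lambda+t)$, where the endpoints are not atoms of $\nu$. Then $\|\Pi\|^2\to\pi>0$. By (4.1) and (6.2), $\langle Q\Pi,Z'C\Pi\rangle\to0$. We also have $\Xi^TZ'=U^T\Xi'$ and $U\approx XC+H$. Therefore
$$\langle U(\Lambda-\lambda)\Pi,Z'C\Pi\rangle=\langle U\Pi,(\Xi'-\lambda Z')C\Pi\rangle+o(1)=\psi(\lambda)\|C\Pi\|^2+o(1).$$
The left side is at most $t\sqrt\pi\,\zeta\|C\Pi\|+o(1)$ in absolute value. By Lemma 5.3(1),
$$\|XC\Pi\|\ge\Big(1-\sqrt{(\lambda+t)/\lambda_c}\Big)\sqrt\pi-o(1).$$
So $\liminf\|C\Pi\|/\sqrt\pi$ stays bounded away from zero as $t\to0$, and $\psi(\lambda)=0$.

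It follows that $\mathbb E[pa^2]>0$, so $\zeta>0$, and (6.3) gives $\bar\lambda\le\lambda$. Thus $\nu$ is the point mass at $\lambda$. Choose spectral projectors $\Pi_0\approx I$ with $\|(\Lambda-\lambda)\Pi_0\|_{\rm op}\to0$.

*Step 2: $U$ agrees with the competitor.* Put $\Gamma_*=(H+\kappa Q)\Pi_0$. Then $XC+\Gamma_*\approx(\kappa+\beta w)\Xi\Pi_0$, so
$$\Xi\Pi_0\approx m(XC+\Gamma_*),\qquad U\approx p(XC+\Gamma_*).$$
Since $P\Gamma_*\approx H$, the difference $\Delta=\Gamma_*-\Gamma C$ satisfies $P\Delta\approx p\Delta$. Also $\|\Delta\|=O(1)$ and $P\Delta$ is tame. Both $\langle\Delta,p\Delta\rangle$ and $\langle\Delta,p^2\Delta\rangle$ therefore equal $\|P\Delta\|^2+o(1)$.

For small $t>0$, the function $\tilde p=p/(1+t(1-p))$ has mean below $\delta$. Apply (P2) with $F=0$ and the weight $(1+u)\tilde p+u$, where $u>0$ is small:
$$(1+u)\|P\Delta\|^2\le\langle\Delta,(p+tp(1-p))\Delta\rangle+o(1)=\|P\Delta\|^2+o(1).$$
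Hence $P\Delta\approx0$ and $p\Delta\approx0$. So $P^\perp\Delta$, whose columns lie in the range of $A^T$, is negligible on $T_0$. By (P0) and (P3), $\Delta\approx0$. We conclude that $\Xi\Pi_0\approx\Xi'C$.

*Step 3: the scalar equations.* For $f\in\mathcal C$ we now have
$$\langle\Xi\Pi_0,f\,\Xi\Pi_0\rangle\to c^2\,\mathbb E[fm^2\sigma^2].$$
For $f\ge0$ this limit is at most $\mathbb Ef$, since $|\xi_i|\le1$. It equals $\mathbb Ef$ if $f$ has compact support in $\{0<w<\infty\}$, since $w\Xi\Pi_0\approx U$. Thus, almost surely,
$$c\sigma\le\kappa+\beta w,\qquad\text{with equality if }w>0 .$$
Because $\mathbb P(w>0)>\rho$, the event $\{a=0,w>0\}$ has positive probability. This forces $c\tau>\kappa$. So $\tau>0$, $w>0$ almost surely, and $p=(1-\kappa/(c\sigma))/\beta$. Since $\psi(\lambda)=0$, Lemma B.1 gives $\delta\le\delta_*$, a contradiction. ∎

The next step uses the fact that the right side of (4.2) ignores perturbations of a row in its own direction.

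**Proposition 6.3.** *We have $\bar\lambda=\lambda_c=\sqrt\delta$.*

*Proof.* Proposition 6.2 gives $\bar\lambda\ge\lambda_c$. Suppose that the inequality is strict, so that $\lambda_c^2<\delta$. Put $\alpha_L=\delta/\mathbb E\min(w,L)$, which tends to $\lambda_c$. For large $L$ the function $p=\alpha_L\min(w,L)$ is admissible, because $\mathbb Ep^2\le\alpha_L^2$.

Let $f=1/(1+w)$, and obtain $B$ from $fU$ by giving its rows independent random signs. Then $B$ is tame and $|b_i|\le1$. For a fixed polynomial $W$, the matrices
$$B^T(W-\operatorname{diag}W)B/N\qquad\text{and}\qquad U^TWB/N$$
have expected squared norm $O(r/N)$ with respect to the signs. By separability of $\mathcal C$, we can fix the signs so that both are $\approx0$ for every $W$. In particular, $B$ is generic.

Take $\Gamma$ from Lemma 5.2 with $h=1$, and put $V=B+p\Gamma$. This matrix is tame and supported on $T$, and
$$P^\perp V\approx0,\qquad \frac{U^TV}N\approx0,\qquad \frac{V^TV}N\approx\frac{\delta}{\delta-\mathbb Ep^2}\,\frac{U^Tf^2U}N .$$
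Correct $V$, and then subtract its projection $UC'$ onto the range of $U$. These changes are tame and $\approx0$. Their $D$-energy also tends to zero, since $\langle UC',DUC'\rangle\le\|\Lambda\|\,\|C'\|_{\rm op}\|C'\|\to0$. Now (4.2) applies.

The rows of $B$ are parallel to those of $\Xi$. Hence the right side of (4.2) is at most
$$\langle\Gamma,(p^2/w)\Gamma\rangle+o(1)\le\frac{\alpha_L\delta}{\delta-\mathbb Ep^2}\|fU\|^2+o(1).$$
Comparing with the left side and letting $L\to\infty$ gives
$$\limsup\,\langle fU(\Lambda-\lambda_c),fU\rangle\le0 .$$
By Proposition 6.2, the negative part of $\Lambda-\lambda_c$ contributes $o(1)$. So $fU\Pi\approx0$ for the spectral projector $\Pi$ of any interval $(\lambda_c+t,\infty)$ with $t>0$. Splitting the rows at $w_i=L'$, we get
$$r^{-1}\operatorname{tr}(\Lambda\Pi)=\langle U\Pi,\Xi\Pi\rangle\le(1+L')\|fU\Pi\|+1/L' .$$
Since $L'$ is arbitrary, the left side tends to zero. Thus $\nu$ has no mass above $\lambda_c$, contrary to $\bar\lambda>\lambda_c$. ∎

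**Proposition 6.4.** *We have $c=0$.*

*Proof.* Put $y=\sqrt\delta\,w$. Then $\mathbb Ey=\delta\ge\mathbb Ey^2$. Along a sequence $\lambda\uparrow\lambda_c$, the numbers $\beta$ converge to some $t\in[0,1]$, and $p_\lambda\to y/(1-t(1-y))$ on $\{w>0\}$. If $t>0$, Fatou's lemma gives
$$\delta\ge\mathbb E\Big[\frac{y}{1-t(1-y)};\,w>0\Big]>\mathbb E[y+ty(1-y)]\ge\delta .$$
The middle inequality is strict because $y\in\{0,1\}$ almost surely would imply $\mathbb P(w>0)=\delta$. Hence $t=0$. By (6.3), $\psi(\lambda)\ge0$, and Fatou's lemma gives $\mathbb E[ya^2]\le\mathbb Ea^2$.

Suppose that $c>0$. Since $\mathbb E[w^2/y]=1$, inequality (5.3) is an equality at $p=y$, and $\mathbb E[ya^2]=\mathbb Ea^2$. The numbers $y_1=\mathbb E[y;a>0]$ and $y_0=\mathbb E[y;a=0]$ are positive, the second because $\mathbb P(w>0)>\rho$.

Multiply $y$ by $1-u/y_1$ on $\{a>0\}$ and by $1+u/y_0$ on $\{a=0\}$. The mean is unchanged. The first term on the right of (5.3) changes by $O(u^2)$, while the second decreases by $uc^2\,\mathbb Ea^2/y_1$. This violates (5.3) for small $u>0$. ∎

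Propositions 6.1, 6.3 and 6.4 prove (6.1), and hence Theorem 3.2.

## 7. Exact recovery

Let $U_0=X(X^TX/N)^{-1/2}$. By (P1), $U_0\approx X/\sqrt{\mathbb Ea^2}$ and $N^{-1}\sum_i(|x_i|-a_i)^2\to0$. Define
$$h=\Big(\frac1a-\frac{\mathbb Ea}{\mathbb Ea^2}\Big)1_{a>0},\qquad p_0=\frac{\delta-\rho}{b}.$$
Then $\mathbb E[ha^2]=0$ and $\mathbb E[ha]=\mathbb E[h^2a^2]=\bar g$. Moreover, $\delta-\delta_*$ has the sign of $bp_0-\bar g(1-p_0)$.

*Proof of Theorem 3.4.* Since (I) excludes the second case of (6.1), we have $H\approx0$. Rotate the basis $U$ so that $C_0=U_0^TU/N$ is positive semidefinite, and put $\Delta=U-U_0$. Then $\Delta\approx0$ and
$$\|\Delta\|^2=2r^{-1}\operatorname{tr}(I-C_0)\le2\|(I-P_X)\Delta\|^2 .$$
Write $\Delta=XC'+H'$ with $H'\subset\ker A$. By (P0), $\|C'\|+\|H'\|=O(\|\Delta\|)$. By (P3), $\ell(\Delta)\ge c_0\|\Delta\|/\sqrt2$.

(1) The hypothesis gives $w_i\ge\sqrt\varepsilon$ on $S$. Hence $\|\Lambda\|_{\rm op}\le\varepsilon^{-1/2}$ by Lemma 4.1. Let $d$ be the mean row norm of $U$ minus that of $U_0$. By (4.1),
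$$d\le\langle\Xi,U-U_0\rangle=r^{-1}\operatorname{tr}(\Lambda(I-C_0))=o(\|\Delta\|).$$
Let $\Xi_0$ consist of the normalized rows of $U_0$ on $S$ and of zero rows elsewhere. Up to $\approx$, it equals $hX$ plus a constant multiple of $U_0$. Since $\langle U_0,\Delta\rangle=-\|\Delta\|^2/2$, convexity gives
$$d\ge\langle\Xi_0,\Delta\rangle+\ell(\Delta)=\langle hX,\Delta\rangle+\ell(\Delta)+o(\|\Delta\|).$$

Apply Lemma 5.2 with $B=X$, taking $p=1$ on $S$ and $p=p_0$ elsewhere. Here $\delta-\mathbb Ep^2=bp_0(1-p_0)$. The matrix $Q_0=hX-(1-p)\Gamma$ satisfies $PQ_0\approx0$ and $X^TQ_0/N\approx0$. Hence $\langle Q_0,\Delta\rangle=o(\|\Delta\|)$, and the last assertion of the lemma yields
$$|\langle hX,\Delta\rangle|\le q\,\ell(\Delta)+o(\|\Delta\|),\qquad q^2=\frac{\bar g(1-p_0)}{bp_0}<1 .$$
Together these bounds give $\|\Delta\|=o(\|\Delta\|)$. So $\Delta=0$ for large $N$, and $AZ=AX$ implies $Z=X$.

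(2) Since $U\approx U_0$ and $a_i\ge\varepsilon$ on $S$, we have $|\hat S\triangle S|=o(N)$. Let $X+H''$ be feasible, with objective no larger than that of $X$. The triangle inequality gives
$$\ell(H'')\le N^{-1}\sum_{i\in\hat S\triangle S}|h_i''|=o(\|H''\|).$$
By (P3), $H''=0$. This argument uses only the support of $X$, so it holds for every $\Theta$. ∎

*Proof of Proposition 3.5.* Here $\rho<\delta<\delta_*$. We use Lemma 5.2 only for functions of $a$, so no local minimizer is involved.

For small $t>0$, let $p=1-th$ on $S$, and let $p$ be the constant $p_0+O(t)$ off $S$ for which $\mathbb Ep=\delta$. This $p$ is admissible. Take $\Gamma$ with $(P-p)\Gamma\approx(p-1)X$, and put $Z=X+P\Gamma\approx p(X+\Gamma)$. Then $AZ=AX$.

With $\tau,\sigma,\zeta$ defined as in Section 6.2, we have $Z^TZ/N\approx\zeta^2I$. By (5.1) and the Cauchy–Schwarz inequality with weights $p\sigma$, the mean row norm of $Z$ is at most $\mathbb E[p\sigma]+o(1)$. As $t\to0$,
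$$\zeta^2=\mathbb Ea^2+O(t^2),\qquad \mathbb E[p\sigma]=\mathbb Ea-t\Big(\bar g-\sqrt{\frac{\bar g\,bp_0}{1-p_0}}\Big)+o(t).$$
The bracket is positive. For small fixed $t$, therefore,
$$\limsup\frac{\mathit{ow}\ell_{2,1}(Z)}{\sqrt{rN}}\le\frac{\mathbb E[p\sigma]}{\zeta}<\frac{\mathbb Ea}{\sqrt{\mathbb Ea^2}}=\lim\frac{\mathit{ow}\ell_{2,1}(X)}{\sqrt{rN}}.\qquad∎$$

## Appendix A. Properties of the measurement matrix

We use the following standard facts.

- **Concentration [15].** A function on $SO(n)$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean or median by more than $t$ with probability $O(e^{-c'nt^2/L^2})$. For a standard Gaussian vector the bound is $O(e^{-c't^2/L^2})$.
- **Freeness [2, 21].** A uniformly rotated projector is asymptotically free, in expectation, from bounded deterministic matrices with a limiting joint distribution.
- **Escape [8].** A fixed closed subset of the unit sphere with Gaussian width at most $\sqrt M-t\sqrt N$ misses $\ker A$ with probability $1-O(e^{-c't^2N})$.
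- **Smallest singular value [9, Appendix A].** An $M\times n$ Gaussian matrix with $n\ge M$ has $M$-th singular value at most $u$ with probability at most $\big(eu\sqrt n/(n-M+1)\big)^{n-M+1}$.
- **Random projections.** There is $c_1>0$ with the following property for each fixed $t>0$. With probability tending to one, projection onto a uniformly random subspace of $\mathbb R^n$ of dimension at least $tn$ retains a fraction at least $\sqrt t/2$ of the length of every vector in a fixed subspace of dimension at most $c_1tn$. By rotation invariance, the smaller subspace may be the random one instead.

*Proof of Proposition 5.1.* Property (P0) follows from the usual bounds on extreme singular values.

Below we fix the norm bound $L$, the length of the products and the tolerance, and obtain failure probability at most $e^{-N}$ on (P0) for large $N$. Imposing a slowly growing number of these countably many requirements gives the stated limits. Uniformity comes from the fact that bounded diagonal matrices have operator-norm nets of size $e^{O(N)}$, whereas the deviations have probability $O(e^{-c'Nr})$ and $r\to\infty$.

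*(P1).* For deterministic diagonal matrices the expected traces tend to zero by freeness. This is uniform in the matrices, by passing to subsequences. A normalized trace is $O(N^{-1/2})$-Lipschitz in the rotation defining $P$, so it concentrates at rate $N^2$.

For fixed $A$ and $W$, the quantity $\|X^TWX/N-\operatorname{tr}_N(a^2W)I\|$ has mean square $O(r/N)$. It is $O((Nr)^{-1/2})$-Lipschitz in the rows of $G$ indexed by $S$, on the set where $\|X\|_{\rm op}\le L\sqrt N$. Extend it from that set and apply Gaussian concentration. A union bound over the nets proves both assertions.

*(P2).* Condition on $X$. By rescaling $p$, it suffices to treat $\operatorname{tr}p\le(1-t)M$ for fixed $t>0$. Fix $p$ and $F$. Consider the unit vectors $x+p^{1/2}v$ with $x\in\operatorname{range}(FX)$ and $\|v\|_2\le1$. They have $\|x\|_2\le1+\sqrt L$, so their Gaussian width is at most
$$\sqrt{\operatorname{tr}p}+(1+\sqrt L)\sqrt r .$$
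With probability tending to one, none of them lies in $\ker A$. On that event, arguing column by column, the function
$$\Phi(P)=\max\big\{\|PV\|^2-\|p^{-1/2}(PV-FXC')\|^2:\ \|V\|_{\rm op}\le L\sqrt N,\ \|C'\|_{\rm op}\le L\big\}$$
vanishes. So its median is zero. It is $O(r^{-1/2})$-Lipschitz, because $\|(P-P')V\|\le L\|P-P'\|_{\rm Fro}/\sqrt r$. Concentration and a net for $(p,F)$ finish the proof.

*(P3).* The first assertion follows from the singular value bound, with $u$ a sufficiently small multiple of $\sqrt N$, and a union bound over at most $2^N$ sets.

For the second, let $\gamma$ be a standard Gaussian variable. For every $u>0$, the unit vectors with $\|v_{S^c}\|_1\le c_0\sqrt N$ have width at most
$$\sqrt s+\sqrt N\big(uc_0+\|(|\gamma|-u)_+\|_{L^2}\big).$$
Choose $u$ large and then $c_0$ small. With exponentially high probability, $\|v_{S^c}\|_1\ge c_0\sqrt N\|v\|_2$ on $\ker A$. Apply this to $v=H\xi$, with $\xi$ standard Gaussian, and average over $\xi$. The mean of $\|H\xi\|_2$ is at least $\sqrt{2/\pi}\,\|H\|_{\rm Fro}$, which gives the claim.

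*(P4).* Condition on $X$, and fix $\mathcal I$, $F$ and a small $t>0$. Order the right singular vectors of the square matrix $A_{\mathcal I}$ by increasing singular value. Let $O_1$ contain the first $\lfloor c_1tM/2\rfloor$ of them and $O_2$ the next $\lceil tM\rceil$. These are distributed as initial columns of a Haar rotation. Put $\mathcal N=\operatorname{range}O_1$ and $\mathcal L=\operatorname{range}X+\operatorname{range}(FX)\subset\mathbb R^S$.

Since $\dim\mathcal L=o(N)$, the fact on random projections shows that, with probability tending to one, all $v\in\mathcal N$ satisfy
$$\|v_{\mathcal I\setminus S}\|_2\ge c_2\|v\|_2,\qquad \operatorname{dist}(v_S,F^{-1}\mathcal L)\ge c_2\|v\|_2 .$$
Here $F$ is inverted on $S$, and the constants $c_j$ do not depend on $t$.

Let $v,v'\in\mathcal N$, $x\in\mathcal L$ and $e=\|Fv+x-v'\|_2$. The first inequality gives $\|v'\|_2\le e/c_2$. The second then gives $c_2\|v\|_2\le L(e+e/c_2)$. Hence $\operatorname{dist}(Fv+x,\mathcal N)\ge c_3\|v\|_2$.

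Given $O_1$, the range of $O_2$ is uniformly distributed in $\mathcal N^\perp$. Apply the fact on random projections to the projection of $F\mathcal N+\mathcal L$ onto $\mathcal N^\perp$. With probability tending to one,
$$\|O_2^T(Fv+x)\|_2\ge c_4\sqrt t\,\|v\|_2\qquad(v\in\mathcal N,\ x\in\mathcal L).$$
Keep the normalization $(Nr)^{-1/2}$ for matrices with fewer than $N$ rows, and consider the maximum of
$$c_4\sqrt t\,\|V\|-\|O_2^T(FO_1V+XC_1+FXC_2)\|\tag{A.1}$$
over $\|V\|_{\rm op}\le L\sqrt N$ and $\|C_j\|_{\rm op}\le L$. It has median zero and is $O(r^{-1/2})$-Lipschitz in $(O_1,O_2)$. It is therefore $o(1)$, uniformly in $\mathcal I$ and $F$.

The singular values of $A_{\mathcal I}/\sqrt N$ follow the quarter-circle law, uniformly in $\mathcal I$, because their Lipschitz statistics concentrate at rate $N^2$. Those outside $O_1$ are thus bounded away from zero, and those of $O_2$ are $O(t)$. Under the hypotheses of (P4), it follows that
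$$H_{\mathcal I}\approx O_1O_1^TH_{\mathcal I},\qquad O_2^TH'_{\mathcal I}\approx0 .$$
Also $Q'=A^TW$ with $\|W\|=O(N^{-1/2})$ by (P0), so $\|O_2^TQ'_{\mathcal I}\|\le c_5t+o(1)$. Taking $V=O_1^TH_{\mathcal I}$ in (A.1) gives $c_4\sqrt t\,\limsup\|H\|\le c_5t$. Let $t\to0$. ∎

## Appendix B. A scalar inequality

Write $\mathbb E_S[\cdot]=\mathbb E[\,\cdot\,;a>0]$, so that $\bar g=\min_u\mathbb E_S(1-ua)^2$.

**Lemma B.1.** *Let $\tau>0$, $\sigma=\sqrt{a^2+\tau^2}$ and $p=\alpha_0-\alpha_1/\sigma$ with $\alpha_1>0$. If*
$$\mathbb Ep=\delta,\qquad \mathbb E[a^2(1-p)]=0,\qquad \tau^2(\delta-\mathbb Ep^2)=\mathbb E[a^2(1-p)^2],$$
*then $\delta\le\delta_*$.*

*Proof.* Rescale $a$ so that $\tau=1$. The function $1-p$ is strictly decreasing in $a$. By the second equation it vanishes at some $\bar a>0$. Put $\bar\sigma=\sqrt{\bar a^2+1}$. Then
$$(1-p)\sigma=\mu f,\qquad f=\frac{\bar\sigma-\sigma}{\bar\sigma-1},\qquad \mu>0,\qquad \mathbb E_S[fa^2/\sigma]=0 .$$
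Let $n=\mathbb E_S[f/\sigma]$ and $d=\mathbb E_Sf^2$. The first and third equations give
$$1-\delta=\mathbb E(1-p)=\mu(b+n),\qquad 1-\delta=\mathbb E[(1-p)^2\sigma^2]=\mu^2(b+d).$$
Hence $1-\delta=(b+n)^2/(b+d)$. Also
$$n=\mathbb E_S\big[(fa^2/\sigma)(a^{-2}-\bar a^{-2})\big]\ge0 .$$
It therefore suffices to prove $d\le\bar g+2n$, for then
$$1-\delta\ge\frac{(b+n)^2}{b+\bar g+2n}\ge\frac{b^2}{b+\bar g}=1-\delta_* .$$

Put $t=\bar a/(\bar\sigma+1)$ and $k=tfa/\sigma$. Since $\mathbb E_S[ka]=0$, we have $\bar g\ge\mathbb E_S[2k-k^2]$. A direct expansion gives
$$\frac{2f}\sigma-f^2+2k-k^2=\frac{fa^2}{\sigma}\big(\phi(a)+\text{const}\big),\qquad \phi(a)=\frac1{a^2}+\frac{2t}a-\frac{\bar\sigma}{\bar\sigma-1}\Big(\frac{t^2}\sigma+\frac1{\sigma+1}\Big).$$
For $a\ne\bar a$,
$$\sigma\bar a^2\,\frac{\phi(a)-\phi(\bar a)}{\bar\sigma-\sigma}=\frac{\sigma(\sigma+\bar\sigma)}{a^2}+2t\bar a\,\frac{\sigma(\sigma+\bar\sigma)}{a(a+\bar a)}-t^2(\bar\sigma+1)-\frac{\bar\sigma\sigma}{\sigma+1}.$$
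The right side is at least $1+2t\bar a-t^2(\bar\sigma+1)-\bar\sigma=0$. So $\phi(a)-\phi(\bar a)$ has the sign of $f$, and
$$2n-d+\bar g\ge\mathbb E_S\Big[\frac{fa^2}\sigma\big(\phi(a)-\phi(\bar a)\big)\Big]\ge0 .\qquad∎$$
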